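# Sharp Error Exponents for Random Basis Subsampling in Spline Variational Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured Nonparametric Variational Inference (SN-VI) approximates the posterior of $D$ dependent latent variables by a mixture of $K^D$ tensor-product B-splines. Random subsampling of this basis has been proposed to reduce the cost. We determine how accurate the subsampled method can be. Suppose that the knots are equally spaced, that each basis function is retained independently with probability $\theta$, and that all parameters are optimized after the draw, subject to a growth restriction on the scales. For every bounded, almost everywhere continuous posterior, the smallest Kullback–Leibler divergence converges as $K\to\infty$ to a floor $\Phi_D(\theta)$. The floor does not depend on the posterior and is positive whenever $\theta<1$. We then let $D\to\infty$. For $\theta=e^{-RD}$, the floor grows linearly in $D$ if $R$ exceeds the entropy of the B-spline. Below that threshold it decays exponentially, and we find the exact exponent. For cubic splines the threshold is $\theta\approx2.38^{-D}$, and every fixed fraction $\theta\in(0,1)$ gives a floor $g^{D+o(D)}$ with the same constant $g\approx0.331$. The same exponent governs the gap of the importance-weighted objective with any fixed number of samples.

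## 1. Introduction

Variational inference (VI) replaces posterior computation by optimization over a tractable family of densities. Mixtures of B-splines form a convenient family, since they are easy to sample and can represent skewed or multimodal shapes. Shao, Yu and Feng (2024) used them under the mean-field assumption. Shao, Gu and Yu (2026) extended the idea to groups of dependent latent variables. Their method, SN-VI, assigns a tensor-product spline to each group. For smooth posteriors, they bound its Kullback–Leibler (KL) error by a negative power of the number of knots plus a tail term.

The main limitation of SN-VI is that a group of size $D$ needs $K^D$ coefficients. Its authors therefore suggest drawing a random fraction of the basis and optimizing over that fraction only. They report that 20–40% of the basis performs comparably to the full basis for $D=3$, as does 40% for $D=4$. Their theory does not cover this strategy. It leaves open whether consistency survives and how small the fraction can be.

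The closest earlier work concerns *soft covering*, in which a distribution is approximated by a mixture of randomly drawn components (Wyner, 1975; Han and Verdú, 1993). The threshold for successful approximation is classical. Hayashi (2006) bounded the KL error exponentially, and Parizi, Telatar and Merhav (2017) found its exact exponent for finite alphabets. Yassaee (2019) refined that result, and Yagli and Cuff (2019) treated total variation. These exact results give the random components *equal weights*. He, Pradhan and Winter (2024) study designed codes, including nonuniform ones. In VI the components are random but the weights are optimized after the draw, so the lower bounds for equal weights do not apply.

Optimized weights on random nodes are studied in kernel quadrature. Bach (2017) bounds the error through the spectrum of the kernel, with a lower bound for the worst target in a function ball. Hayakawa, Oberhauser and Lyons (2022), Hayakawa (2026), and Neumayer, Schäfer and Ullrich (2026) obtain guarantees with positive weights. These results use Hilbert space norms. The present problem needs a lower bound in KL divergence, for a single target, that holds for all weights at once.

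In this paper we prove such a bound and match it with a construction. Our contributions, under the assumptions of Section 4.1, are the following.

(i) As the knots are refined, the optimal KL error of subsampled SN-VI converges to a floor that is the same for all posteriors (Theorem 4.1). Consistency fails for every fixed fraction $\theta<1$.

(ii) We find the exact exponent of this floor in the group size, at every subsampling rate below the entropy threshold (Theorem 4.2). For mild subsampling it strictly exceeds the equal-weight exponent. To our knowledge, an exact KL exponent for randomly drawn, optimally weighted components was not previously known in this range.

(iii) The gap of the importance-weighted objective used to train SN-VI has the same exponent, for any fixed number of importance samples (Theorem 4.3).

Section 2 reviews VI and splines. Section 3 defines the subsampled family and constructs coefficients for it. Section 4 states the results, and Section 5 discusses their scope. The Supplement contains the proofs.

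## 2. Background

### 2.1. Variational Inference

Fix the data $x$ and write $p(z)=p(z\mid x)$ for the posterior density. The importance-weighted autoencoder (IWAE) objective of Burda, Grosse and Salakhutdinov (2016) falls short of the log evidence by

$$
G_T(q)=-\mathbb E\log\Big\{\frac1T\sum_{t=1}^T\frac{p(z^{(t)})}{q(z^{(t)})}\Big\},\qquad z^{(1)},\dots,z^{(T)}\overset{\rm iid}{\sim}q .
$$

By Jensen's inequality, $0\le G_T(q)\le G_1(q)=D_{KL}(q\|p)$.

SN-VI assumes that the posterior factorizes over groups of latent variables. The KL divergence is then a sum over the groups, so we study one group, $z\in\mathbb R^D$.

### 2.2. Spline Approximation

**Univariate splines.** Fix a degree $\varrho\ge1$, and let $B$ be the B-spline with knots $0,1,\dots,\varrho+1$. It is a probability density, and $\sum_{k\in\mathbb Z}B(y-k)=1$. Its entropy and its Gram symbol are

$$
h=-\int B\log B,\qquad A(\omega)=\sum_{k\in\mathbb Z}\langle B,B(\cdot-k)\rangle e^{ik\omega}=\int_0^1\Big|\sum_kB(y+k)e^{-ik\omega}\Big|^2dy .
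$$

Integrals over frequencies are taken with respect to the uniform probability measure on the torus. Thus $\int A=\int B^2$.

The roots of the Euler–Frobenius polynomials are simple and negative (Schoenberg, 1973), which gives

$$
A(\omega)=\prod_{j=1}^{\varrho}\frac{|1+a_je^{i\omega}|^2}{(1+a_j)^2},\qquad 0<a_j<1 .
$$

Hence $0<A(\pi)\le A\le A(0)=1$. Expanding each factor geometrically shows that the Fourier coefficients of $1/A$ alternate in sign. Their absolute values therefore sum to $1/A(\pi)$.

**Multivariate splines.** In dimension $d$, write $B_k(y)=\prod_jB(y_j-k_j)$ for $k\in\mathbb Z^d$, and $A_d(\omega)=\prod_jA(\omega_j)$. Let $\psi$ be the spline whose coefficients in the basis $\{B_k\}$ are the Fourier coefficients of $1/A_d$. Then

$$
\langle\psi,B_k\rangle=\mathbf 1\{k=0\},\qquad\int\psi=1,\qquad\sum_k|\psi(y+k)|\le A(\pi)^{-d}.\tag{1}
$$

Throughout, $Y$ denotes a random vector in $\mathbb R^D$ with density $B_0$.

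## 3. Posterior Estimation with a Subsampled Spline Basis

Place $H$ interior knots in $[0,1]$ and put $K=H+\varrho+1$. Let $\{b_\kappa\}$ be the $K^D$ tensor-product B-splines on $[0,1]^D$, each normalized to integrate to one. Given a set $S_H$ of retained indices, the subsampled family $\mathcal Q_H$ consists of the densities

$$
q(z)=\frac1{\prod_j\sigma_j}\sum_{\kappa\in S_H}\gamma_\kappa\,b_\kappa\Big(\frac{z-\mu}{\sigma}\Big),\qquad\gamma_\kappa\ge0,\quad\sum_\kappa\gamma_\kappa=1,
$$

with $\mu\in\mathbb R^D$ and $0<\sigma_j\le\Sigma_H$. Apart from the explicit bound $\Sigma_H$, this is the family in Section C.1.1 of Shao, Gu and Yu (2026).

We take infima over $\mathcal Q_H$ after $S_H$ has been drawn. Our lower bounds therefore apply to every encoder, roughness penalty and optimizer.

### 3.1. Coefficient Construction

On a fine grid the posterior is locally almost constant. The local problem is to approximate the function $1$ by $\sum_kc_kB_k$. Here $c_k\ge0$, and $c_k=0$ outside a random set $S\subset\mathbb Z^D$ that contains each index independently with probability $\theta$.

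The equal weights $c_k=\mathbf 1\{k\in S\}/\theta$ produce white noise in the coefficients. This noise is most harmful at the frequencies where $A_D$ is large. We cancel it there in successive rounds, each using a fresh part of the sample. This use of independent batches follows the golfing scheme of Gross (2011). We add geometrically decreasing baselines to keep the coefficients nonnegative.

Fix a level $t>0$, and let $\Pi_\Omega$ be the Fourier multiplier given by the indicator of $\Omega=\{A_D>t\}$. Write $[u]_b$ for $u$ clipped to $[-b,b]$.

1. Put $J=D^2$ and $\theta'=\theta/J$. Take independent fields $\xi^1,\dots,\xi^J$ of independent Bernoulli$(\theta')$ variables on $\mathbb Z^D$. Since $1-(1-\theta')^J\le\theta$, they can be coupled with $S$ so that they all vanish outside $S$.

2. Start from $u^0=0$. For $j=1,\dots,J$, set, site by site,
$$
v^j=2^{-j}-[u^{j-1}]_{2^{-j}},\qquad c^j=\xi^jv^j/\theta',\qquad \eta^j=c^j-v^j,
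$$
and then set $u^j=\Pi_\Omega\eta^j$.

3. Return $c=\sum_jc^j$.

With a suitable $t$, these coefficients attain the optimal exponent in the range where it exceeds the equal-weight exponent (Lemma A.3).

## 4. Properties of Subsampled SN-VI

### 4.1. Asymptotic Error Bounds

We use three assumptions.

*(A1)* The posterior density $p$ is bounded and almost everywhere continuous on $\mathbb R^D$.

*(A2)* The knots are equally spaced, and each basis function is retained independently with probability $\theta\in(0,1]$, which does not depend on $H$.

*(A3)* The scale bound satisfies $\Sigma_H\to\infty$ and $\Sigma_H=o\{H/(\log H)^{1/D}\}$.

**Remark 1.** Assumption (A1) allows zeros, jumps and unbounded support. Equally spaced knots are those used in the SN-VI experiments. The order in (A3) is sharp. If $\Sigma_H(\log H)^{1/D}/H\to\infty$, one can stretch a fully retained patch of $O(\log H)$ basis functions over the posterior, and the error tends to zero (Section A.5). Doing so amounts to fitting a much coarser complete basis.

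**Theorem 4.1.** *There is a constant $\Phi_D(\theta)$, depending only on $\varrho$, $D$ and $\theta$, such that under (A1)–(A3),*

$$
\lim_{H\to\infty}\ \inf_{q\in\mathcal Q_H}D_{KL}(q\|p)=\Phi_D(\theta)\quad\text{almost surely.}
$$

*It satisfies*

$$
\max\Big\{\frac{1-\theta}4A(\pi)^D,\ \log\frac1\theta-Dh\Big\}\le\Phi_D(\theta)\le\mathbb E\log\Big\{1+\frac{1-\theta}\theta B_0(Y)\Big\}.\tag{2}
$$

To describe the floor for large groups, define

$$
E_0(r)=\begin{cases}-\log\int B^{1+r},&0\le r\le1,\\[2pt]-r\log\int A^{1/r},&r\ge1,\end{cases}\qquad\quad E(R)=\sup_{r\ge0}\{E_0(r)-rR\}.
$$

The two expressions agree at $r=1$. The function $E_0$ increases to $E(0)=-\int\log A$. Since $E_0'(0)=h$, we have $E(R)>0$ for $R<h$.

**Theorem 4.2.** *Let $\theta_D\in(0,1)$ satisfy $\limsup_D\theta_D<1$ and $D^{-1}\log(1/\theta_D)\to R\in[0,\infty)$.*

*(a) If $R<h$, then*
$$
\lim_{D\to\infty}-\frac1D\log\Phi_D(\theta_D)=E(R).
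$$
*In particular, for every fixed $\theta\in(0,1)$,*
$$
\Phi_D(\theta)=g^{D+o(D)},\qquad g=\exp\int\log A=\prod_{j=1}^{\varrho}(1+a_j)^{-2}.
$$

*(b) If $R\ge h$, then $\Phi_D(\theta_D)/D\to R-h$.*

**Remark 2.** Let $R_1=E_0'(1+)$ and $R_2=E_0'(1-)$. The proof shows that $0<R_1\le R_2<h$. The equal-weight exponent of soft covering corresponds to restricting the supremum to $r\le1$. It is strictly smaller than $E(R)$ for $R<R_1$ and equal to $E(R)$ for $R_1\le R<h$. On $[R_1,R_2]$ the exponent is the straight line $E_0(1)-R$. The two branches of $E_0$ have the same form as the random-coding and expurgated functions of Gallager (1965) for channel coding. Part (b) is the classical soft-covering threshold in the present setting.

**Theorem 4.3.** *Under (A1)–(A3), for every $T\ge1$, almost surely,*

$$
\frac{1-e^{-\Phi_D(\theta)}}{8T^2\{4+D\log(\varrho+1)\}}\le\liminf_{H\to\infty}\inf_{q\in\mathcal Q_H}G_T(q)\le\limsup_{H\to\infty}\inf_{q\in\mathcal Q_H}G_T(q)\le\Phi_D(\theta).
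$$

*Consequently, in the setting of Theorem 4.2(a), both limits have exponent $E(R)$ whenever $T=e^{o(D)}$.*

### 4.2. Computation Complexity Analysis

SN-VI is implemented with cubic splines, for which

$$
A(\omega)=\frac{2416+2382\cos\omega+240\cos2\omega+2\cos3\omega}{5040}.
$$

Here $\int B^2=151/315$ and $A(\pi)=17/315$. Numerical integration gives the following values.

| $h$ | $R_1$ | $R_2$ | $E_0(1)$ | $E(0)$ | $g$ |
|---|---|---|---|---|---|
| 0.867 | 0.27 | 0.65 | 0.735 | 1.107 | 0.331 |

The cost of the spline computations is proportional to the number of retained coefficients, which is about $(Ke^{-R})^D$. In the fine-grid limit, subsampling can therefore divide the base $K$ by any factor below $e^h\approx2.38$ while the floor tends to zero with $D$. Any larger factor makes the floor diverge.

For a fixed fraction $\theta$, optimizing the weights improves the equal-weight rate $0.479^D$ to $0.331^D$. Retaining 99% of the basis gives the same exponent as retaining 1%.

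Jensen's inequality in (2) gives $\Phi_D(\theta)\le\log\{1+(\theta^{-1}-1)(151/315)^D\}$. At $\theta=0.4$ this is below $0.16$ for $D=3$ and below $0.08$ for $D=4$. These values are consistent with the small losses reported for SN-VI, although those experiments use a coarse grid.

## 5. Discussion

Random subsampling replaces the vanishing approximation error of SN-VI by a floor. No smoothness of the posterior lowers this floor, and for large groups we have determined it to exponential order.

First, our limits are taken in a specific order, with $H\to\infty$ before $D\to\infty$. The bounds (2) hold for every $D$, but we do not determine the error at a fixed small number of knots. We also treat a subsample that is drawn once. If it is redrawn at each optimization step and all $K^D$ coefficients are stored, the fitted density need not lie in $\mathcal Q_H$.

Second, the exponent is specific to random selection. Keeping the basis functions whose indices have an even sum also halves the basis, and its floor lies between $A(\pi)^D/8$ and $A(\pi)^D$ (Section A.5). For cubic splines this is about $0.054^D$, compared with $0.331^D$ for a random half.

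## 6. Significance Statement

Flexible models of dependent latent variables are expensive, and discarding basis functions at random is a simple way to reduce the expense. For spline variational inference on fine grids, this paper quantifies the resulting trade-off. It shows how much of the basis can be discarded and how much error must remain, whatever training method is used.

---

# Supplement

## A. Additional Lemmas and Proof Details

Let $S\subset\mathbb Z^D$ be the random set of Section 3.1. Put $\xi_k=\mathbf 1\{k\in S\}$ and $C_n=\{0,\dots,n-1\}^D$. Stationarity refers to integer shifts. For a stationary random function $f$, write $\bar{\mathbb E}f=\mathbb E\int_{[0,1]^D}f$.

If a stationary field $e$ has second moments $\mathbb Ee_0e_k=\int e^{ik\cdot\omega}d\nu(\omega)$, then

$$
\|e\|_A^2:=\bar{\mathbb E}\Big(\sum_ke_kB_k\Big)^2=\int A_D\,d\nu\le\mathbb Ee_0^2.\tag{3}
$$

We use Bernstein's inequality in the following form. If independent centered terms are bounded by $b$ and have total variance at most $v$, each tail of their sum at level $x$ has probability at most $\exp\{-x^2/(2v+2bx/3)\}$. It extends to $L^2$-convergent series by taking limits.

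### A.1. Proof of Theorem 4.1

The convergence rests on a subadditivity argument of the kind used in stochastic homogenization (Dal Maso and Modica, 1986).

Let $\varphi$ be either $\varphi_1(s)=s-s\log s$ or $\varphi_2(s)=2\sqrt s-s$. Both are concave, vanish at $0$ and have maximum $1$. For a finite family $U$ of basis densities and a bounded function $w\ge0$, define

$$
Z_\varphi(U;w)=\sup_s\int w\,\varphi(s/w).
$$

The supremum is over nonnegative combinations $s$ of members of $U$, and the integrand is defined by its limit where $w=0$. Write $s$ as a multiple of a mixture density $q$ and optimize the multiple. This gives

$$
Z_{\varphi_1}(U;w)=\exp\Big\{-\inf_q\int q\log\frac qw\Big\},\qquad Z_{\varphi_2}(U;w)=\sup_q\Big(\int\sqrt{qw}\Big)^2.\tag{4}
$$

Two properties follow from the definition, using $\varphi(s+s')\le\varphi(s)+\varphi(s')$ for the second.

*(Z1)* $Z_\varphi$ is nondecreasing in $U$ and $w$, and homogeneous of degree one in $w$. It lies between $0$ and the integral of $w$ over the support of $U$.

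*(Z2)* $Z_\varphi(U\cup V;w)\le Z_\varphi(U;w)+Z_\varphi(V;w)$, with equality if the two supports meet in a null set.

For $U\subset\mathbb Z^D$, abbreviate $Z_\varphi(U)=Z_\varphi(\{B_k:k\in U\};1)$. A single index has $Z_\varphi\le(\varrho+1)^D$ and $Z_{\varphi_1}=e^{Dh}$.

**Lemma A.1.** *The limit $\zeta_\varphi=\lim_nn^{-D}\,\mathbb EZ_\varphi(S\cap C_n)\in[0,1]$ exists. For a box $\mathcal T=\prod_j[\mu_j,\mu_j+\sigma_j]$, let $U_{\mathcal T}$ be the retained basis rescaled to $\mathcal T$. Under (A1)–(A3), almost surely,*

$$
\sup_{\mathcal T:\ \max_j\sigma_j\le\Sigma_H}\Big|Z_\varphi(U_{\mathcal T};p)-\zeta_\varphi\int_{\mathcal T}p\Big|\longrightarrow0 .
$$

*Proof.* Put $z_n=\mathbb EZ_\varphi(S\cap C_n)\le(n+\varrho)^D$. Properties (Z1) and (Z2) give $z_N\le\lceil N/n\rceil^Dz_n$. Hence $z_N/N^D\to\inf_nz_n/n^D$.

By (A3), we can choose integers $m=m_H$ with $m^D/\log H\to\infty$ and $m\Sigma_H/H\to0$. Starting from a corner, pack the $(H+1)^D$ cells of $\mathcal T$ with tiles of $(m+\varrho)^D$ cells each. The tile diameters are at most some $\delta_H\to0$, uniformly in $\mathcal T$. Each tile $Q$ contains the supports of exactly $m^D$ rescaled translates of $B_0$. Let $U_Q$ be those that are retained.

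Changing one $\xi_k$ changes $Z_\varphi(S\cap C_m)$ by at most $(\varrho+1)^D$. McDiarmid's bounded differences inequality gives

$$
\Pr\{|Z_\varphi(S\cap C_m)-z_m|>\epsilon m^D\}\le2\exp\{-2\epsilon^2m^D(\varrho+1)^{-2D}\}.
$$

There are at most $(H+1)^D$ tiles. A union bound and the Borel–Cantelli lemma therefore show that, almost surely,

$$
\max_Q\big|Z_\varphi(U_Q;1)/|Q|-\zeta_\varphi\big|\to0 .\tag{5}
$$

These ratios are invariant under rescaling, so they do not depend on $\mathcal T$.

Let $\mathcal C$ consist of the untiled part of $\mathcal T$ and the points of each tile within $\varrho+1$ cells of its boundary. Every retained basis function outside $\bigcup_QU_Q$ is supported in $\mathcal C$. By (Z1) and (Z2),

$$
0\le Z_\varphi(U_{\mathcal T};p)-\sum_QZ_\varphi(U_Q;p)\le\int_{\mathcal C}p .
$$

Fix a ball $W$ of posterior mass at least $1-\epsilon$. The untiled part lies in $D$ slabs of width at most $\delta_H$, so $|\mathcal C\cap W|=O(1/m+\delta_H)$. Thus $\int_{\mathcal C}p\le\epsilon+o(1)$.

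For any tile, both $Z_\varphi(U_Q;p)$ and $\zeta_\varphi\int_Qp$ lie in $[0,\int_Qp]$. The tiles that miss $W$ therefore contribute a total discrepancy of at most $\epsilon$. For the other tiles, (Z1) and (5) give

$$
\Big|Z_\varphi(U_Q;p)-\zeta_\varphi\int_Qp\Big|\le|Q|\{\operatorname{osc}_Qp+o(1)\}.
$$

The sum of $|Q|\operatorname{osc}_Qp$ over these tiles is at most the integral, over a fixed neighborhood of $W$, of the oscillation of $p$ on balls of radius $2\delta_H$. This tends to zero by (A1) and dominated convergence. All the bounds are uniform in $\mathcal T$, and $\epsilon$ is arbitrary. ∎

Write $\zeta=\zeta_{\varphi_1}$ and define $\Phi_D(\theta)=-\log\zeta$. The next lemma gives one way to bound $\zeta$ from each side.

**Lemma A.2.** *(a) Let $c$ be a stationary nonnegative field that vanishes outside $S$ and has $\mathbb Ec_0^2<\infty$. Put $s=\sum_kc_kB_k$. Then $1-\zeta\le\|c-1\|_A^2$. If $\mathbb Ec_0=1$, then also $\Phi_D(\theta)\le\bar{\mathbb E}(s\log s)$.*

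*(b) If $f$ is locally integrable and $(f,S)$ is stationary, then*
$$
\zeta\le\bar{\mathbb E}e^f+e^{Dh}\Pr\{0\in S,\ \langle f,B_0\rangle<0\}.
$$

*Proof.* (a) Restrict $c$ to $C_n$. The resulting spline $s_n$ equals $s$ on $(n-\varrho)^D$ cells. On the other $O(n^{D-1})$ cells of its support, $\varphi_1(s_n)\ge-s_n^2\ge-s^2$. Hence $\zeta\ge\bar{\mathbb E}\varphi_1(s)$. The first claim follows from $\varphi_1(s)\ge1-(s-1)^2$. For the second, replace $c$ by $c\exp\{-\bar{\mathbb E}(s\log s)\}$.

(b) Call $k\in S\cap C_n$ good if $\langle f,B_k\rangle\ge0$. Any nonnegative combination $s$ of good basis functions has $\int sf\ge0$. Since $\varphi_1(s)\le e^f-sf$, the good indices have $Z_{\varphi_1}\le\int_{[0,n+\varrho]^D}e^f$. By (Z2), each remaining index adds at most $e^{Dh}$. Take expectations, divide by $n^D$ and let $n\to\infty$. ∎

*Proof of Theorem 4.1.* Since $\Sigma_H\to\infty$, we have $\sup_{\mathcal T}\int_{\mathcal T}p\to1$. The convergence follows from (4) and Lemma A.1. It remains to prove (2).

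For the upper bound we use the standard soft-covering calculation. Take $c=\xi/\theta$ in Lemma A.2(a). By stationarity and Jensen's inequality,

$$
\bar{\mathbb E}(s\log s)=\int B_0\,\mathbb E(\log s\mid\xi_0=1)\le\int B_0\log(B_0/\theta+1-B_0).
$$

For the lower bounds, (Z2) gives $\zeta\le\theta e^{Dh}$. Next put $a=A(\pi)^D/2$ and $f=-a\sum_{k\notin S}\psi(\cdot-k)$. By (1), we have $|f|\le1/2$, $\bar{\mathbb E}f=-a(1-\theta)$, and $\langle f,B_k\rangle=0$ for $k\in S$. Let $\nu$ be the spectral measure of $1-\xi$, which has mass $1-\theta$. By (3),

$$
\bar{\mathbb E}f^2=a^2\int A_D^{-1}d\nu\le a(1-\theta)/2 .
$$

Since $e^f\le1+f+f^2$, Lemma A.2(b) gives $\zeta\le1-(1-\theta)A(\pi)^D/4$. ∎

### A.2. Proof of Theorem 4.2: Upper Bounds

Let $\sigma_B^2<\infty$ be the variance of $\log B(Y_1)$. The right side of (2) is at most

$$
\log2+\{\log(1/\theta)-Dh\}_++\sigma_B\sqrt D .
$$

Together with the left side of (2), this proves part (b).

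For $0<r\le1$, the inequality $\log(1+x)\le x^r/r$ and (2) give

$$
\Phi_D(\theta)\le r^{-1}\theta^{-r}e^{-DE_0(r)}.\tag{6}
$$

For $r\ge1$ we use the construction of Section 3.1.

**Lemma A.3.** *Let $r\ge1$ and $t=(D^4/\theta)^re^{-DE_0(r)}$. The field $c$ of Section 3.1 satisfies*
$$
\|c-1\|_A\le2\sqrt t/D+39e^{-D^2/72}.
$$

*Proof.* The choice of $t$ means that $\int(A_D/t)^{1/r}=\theta D^{-4}=\theta'D^{-2}$. Hence

$$
\alpha:=|\Omega|\le\theta'D^{-2},\qquad\int_{\Omega^c}A_D\le t\theta'D^{-2}.\tag{7}
$$

The Fourier coefficients of $\mathbf 1_\Omega$ are real and bounded by $\alpha$, and their squares sum to $\alpha$.

We have $0\le v^j\le2^{1-j}$. Given the earlier rounds, the variables $\eta^j_k$ are independent and centered. They are bounded by $2^{1-j}/\theta'$ and have variance at most $4^{1-j}/\theta'$. In particular, $\eta^j$ is stationary white noise. Summing the definitions gives

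$$
c-1=\sum_{j=1}^J(\eta^j-\Pi_\Omega\eta^j)+\sum_{j=1}^{J-1}\big(u^j-[u^j]_{2^{-j-1}}\big)+u^J-2^{-J}.
$$

By (3) and (7), the first sum has norm at most $\sum_j2^{1-j}\sqrt t/D\le2\sqrt t/D$.

Now put $X=u_0^j/2^{1-j}$. Given the earlier rounds, $X$ is a sum of independent centered terms. Both their size and their total variance are at most $\alpha/\theta'\le D^{-2}$. Bernstein's inequality gives $\Pr(|X|>x)\le2e^{-D^2x/9}$ for $x\ge1/4$. Integrating,

$$
\mathbb E(|X|-1/4)_+^2\le324\,e^{-D^2/36}.
$$

By (3), the second sum has norm at most $36e^{-D^2/72}$. The last two terms contribute at most $3\cdot2^{-D^2}$. ∎

Lemma A.2(a), Lemma A.3 and (6) show that $\liminf_D-D^{-1}\log\Phi_D(\theta_D)\ge E_0(r)-rR$ whenever the right side is positive. For $R<h$, the lower limit is therefore at least $E(R)$.

### A.3. Proof of Theorem 4.2: Lower Bounds

For $F:\mathbb R^d\to\mathbb R$, put $g_F(k)=\langle F,B_k\rangle$ and define

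$$
N_1(F)=\|F\|_\infty,\quad N_2(F)=\operatorname*{ess\,sup}_y\Big\{\sum_kF(y+k)^2\Big\}^{1/2},\quad N_3(F)=\|F\|_2,\quad N_4(F)=\|g_F\|_{\ell^2}.
$$

These are seminorms, and each is multiplicative under tensor products. For $\vartheta,a>0$, call $F$ a *$(\vartheta,a)$-witness* if

$$
g_F(0)\ge a,\qquad N_1\le1,\qquad\vartheta N_2^2\le1,\qquad\vartheta N_3^2\le a,\qquad\vartheta N_4^2\le a^2.
$$

We first show that such a function forces an error of order $a$, provided that $g_F$ is small away from the origin.

**Lemma A.4.** *Let $F:\mathbb R^D\to\mathbb R$ satisfy $g_F(0)=a>0$, $N_1\le1$, $\theta N_2^2\le1$ and $\theta N_3^2\le a$. Suppose that, for some $\epsilon>0$,*
$$
\sup_{k\ne0}|g_F(k)|\le\epsilon a,\qquad\theta\sum_{k\ne0}g_F(k)^2\le\epsilon a^2 .
$$
*Then*
$$
\Phi_D(\theta)\ge\frac{(1-\theta)^2a}{64}-\exp\Big\{Dh-\frac{(1-\theta)^2}{10\epsilon}\Big\}.
$$

*Proof.* Put $\tau=(1-\theta)/8$ and

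$$
X(y)=\sum_k(\xi_k-\theta)F(y-k),\qquad f=\tau\{X-(1-\theta)a/2\}.
$$

The series converges locally in mean square. Let $V(y)=\sum_kF(y-k)^2$, so that $\theta V\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$, independence and Fatou's lemma give

$$
\mathbb Ee^{\tau X(y)}\le e^{\tau^2\theta V(y)}\le1+2\tau^2\theta V(y).
$$

The integral of $V$ over a cell is $N_3^2$. Therefore

$$
\bar{\mathbb E}e^f\le\exp\{2\tau^2a-\tau(1-\theta)a/2\}=\exp\{-(1-\theta)^2a/32\}.
$$

On the event $0\in S$,

$$
\langle f,B_0\rangle/\tau=(1-\theta)a/2+\sum_{k\ne0}(\xi_k-\theta)g_F(-k).
$$

By Bernstein's inequality, this is negative with probability at most $\exp\{-(1-\theta)^2/(10\epsilon)\}$. Now apply Lemma A.2(b), using $\Phi_D(\theta)\ge1-\zeta$ and $a\le N_1\le1$. ∎

Tensor powers of a witness do not meet the smallness condition by themselves. Their correlation with a neighboring basis function remains a fixed fraction of the value at the origin. The next lemma removes these correlations at subexponential cost. It uses a polynomial in the number of nonzero blocks of $k$, in the spirit of approximate inclusion–exclusion (Linial and Nisan, 1990).

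**Lemma A.5.** *Suppose that a $(\vartheta,a)$-witness exists in some dimension $L$, and that $\theta_D=e^{-RD+o(D)}$ with $e^{-RL}<\vartheta$. Then*
$$
\limsup_{D\to\infty}-\frac1D\log\Phi_D(\theta_D)\le-\frac1L\log a .
$$

*Proof.* The witness conditions force $\vartheta\le1$, so $R>0$ and $\theta_D\to0$.

*Step 1: monotonicity in the dimension.* Let $U\subset\mathbb Z^{D+1}$ be finite, with slices $U_j\subset\mathbb Z^D$. Given splines $s_j$ built from $U_j$, put $s(y,y')=\sum_js_j(y)B(y'-j)$. Concavity and $\varphi_1(0)=0$ give $\varphi_1(s)\ge\sum_jB(y'-j)\varphi_1(s_j)$. Hence $Z_{\varphi_1}(U)\ge\sum_jZ_{\varphi_1}(U_j)$, and so $\Phi_{D+1}(\theta)\le\Phi_D(\theta)$. It suffices to bound $\Phi_{nL}(\theta_D)$ from below, where $n=\lceil D/L\rceil$.

*Step 2: a strict maximum.* Since $g_F\in\ell^2$, the maximum of $|g_F|$ is attained. Translate $F$, change its sign if necessary and increase $a$, so that $a=g_F(0)=\max|g_F|$. This preserves the witness conditions and strengthens the conclusion.

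Next replace $F$ by $(F+\delta\psi)/\{1+\delta N_1(\psi)\}$ for a small $\delta>0$. By (1), this makes the maximum at the origin strict. By continuity, the new function is a witness with parameters arbitrarily close to $(\vartheta,a)$. We may therefore assume that, for some $\gamma\in(0,1)$,

$$
g_F(0)=a,\qquad|g_F(k)|\le\gamma a\quad(k\ne0).
$$

*Step 3: the polynomial.* Put $m=\lceil\sqrt n\rceil$ and define $P(0),P(1),\dots$ by

$$
\sum_{w\ge0}P(w)\gamma^wx^w=1-\gamma^m\Big(\frac{\gamma-x}{1-\gamma x}\Big)^m .
$$

The right side vanishes at infinity, and its only pole is at $1/\gamma$, of order $m$. It is thus a linear combination of the functions $(1-\gamma x)^{-j}$, $1\le j\le m$. It follows that $P$ is a polynomial of degree less than $m$.

The fraction in parentheses has modulus one on the unit circle. Cauchy's estimate gives

$$
P(0)=1-\gamma^{2m},\qquad|P(w)|\gamma^w\le\gamma^m\quad(w\ge1).\tag{8}
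$$

In particular, $|P(w)|\le1$ for integers $0\le w\le m$. Newton's forward difference formula then gives $P(w)=\sum_{j<m}d_j\binom wj$ with $|d_j|\le2^j$.

*Step 4: the test function.* Let $F^\flat=F-a\psi$, so that $g_{F^\flat}(k)=g_F(k)\mathbf 1\{k\ne0\}$. For $y_1,\dots,y_n\in\mathbb R^L$, define

$$
\Psi(y_1,\dots,y_n)=\sum_{I\subset\{1,\dots,n\},\ |I|<m}d_{|I|}\prod_{i\in I}F^\flat(y_i)\prod_{i\notin I}F(y_i).
$$

If $k=(k_1,\dots,k_n)$ has exactly $w$ nonzero blocks, then $g_\Psi(k)=P(w)\prod_ig_F(k_i)$. By (8), for large $n$,

$$
g_\Psi(0)\ge a^n/2,\qquad|g_\Psi(k)|\le\gamma^ma^n\quad(k\ne0).
$$

Choose $C$ with $N_i(F^\flat)\le CN_i(F)$ for $i=1,\dots,4$. The triangle inequality gives $N_i(\Psi)\le\Gamma N_i(F)^n$, where

$$
1\le\Gamma=\sum_{j<m}\binom nj(2C)^j\le e^{O(\sqrt n\log n)}.
$$

Put $F_n=\Psi/(2\Gamma^2)$ and $a_n=g_{F_n}(0)\ge a^n/(4\Gamma^2)$. For some $c>0$ and all large $D$, we have $\theta_D\le\vartheta^ne^{-cn}$. The witness conditions then yield

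$$
N_1(F_n)\le1,\qquad\theta_DN_2(F_n)^2\le1,\qquad\theta_DN_3(F_n)^2\le a^n/(4\Gamma^2)\le a_n,
$$

$$
\sup_{k\ne0}|g_{F_n}(k)|\le2\gamma^ma_n,\qquad\theta_DN_4(F_n)^2\le4\Gamma^2e^{-cn}a_n^2 .
$$

Lemma A.4 therefore applies in dimension $nL$ with $\epsilon=n^{-2}$, for large $n$. Its subtracted term is at most $e^{-c'n^2}$ for some $c'>0$. Hence $\Phi_{nL}(\theta_D)\ge a^ne^{-o(n)}$. ∎

*Completion of the proof of Theorem 4.2(a).* Put $\bar E=\limsup_D-D^{-1}\log\Phi_D(\theta_D)$. We must show that $\bar E\le E(R)$. The function $E$ is finite and convex, hence continuous on $(0,\infty)$.

For $0\le\lambda\le1$, define

$$
\ell(\lambda)=\frac{\int A^\lambda\log A}{\int A^\lambda},\qquad R(\lambda)=\lambda\ell(\lambda)-\log\int A^\lambda .
$$

Since $A$ is not constant, $R(\lambda)$ increases strictly and continuously from $0$ to $R(1)=R_1$. Also $R_2=-\int B^2\log B/\int B^2$, which lies in $(0,h)$ because $E_0$ is strictly concave on $[0,1]$. The following four cases cover $[0,h)$.

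**Case 1: $0<R\le R_1$.** In dimension $L$, choose $t>0$ such that $\Omega=\{A_L\ge t\}$ has measure $\alpha>0$. Let $F=\sum_kw_kB_k$, where $w$ has Fourier transform

$$
\hat w=\frac{t\,\mathbf 1_\Omega}{\alpha A_L}.
$$

Then $0\le\hat w\le\mathbf 1_\Omega/\alpha$ and $\hat g_F=t\mathbf 1_\Omega/\alpha$. The partition of unity, Young's inequality and Parseval's identity give

$$
g_F(0)=t,\quad N_1\le\|w\|_\infty\le1,\quad N_2^2\le\|w\|_2^2\le\frac1\alpha,\quad N_3^2=\int\hat w\,\hat g_F\le\frac t\alpha,\quad N_4^2=\frac{t^2}\alpha.\tag{9}
$$

Thus $F$ is an $(\alpha,t)$-witness.

Choose $\lambda\in(0,1)$ with $R(\lambda)<R$, and take $t=e^{L\ell(\lambda)}$. Under the density proportional to $A_L^\lambda$, the event $0\le\log(A_L/t)\le\sqrt L$ has probability bounded away from zero, by the central limit theorem. Hence $\alpha\ge e^{-LR(\lambda)-O(\sqrt L)}>e^{-RL}$ for large $L$. Lemma A.5 gives

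$$
\bar E\le-\ell(\lambda)=E_0(1/\lambda)-R(\lambda)/\lambda\le E(R(\lambda)).
$$

Now let $R(\lambda)\uparrow R$.

**Case 2: $R=0$.** Use (9) with $L=D$ and $t=e^{-D\{E(0)+\delta\}}$, where $\delta>0$. Hoeffding's inequality for $\log A_D$ gives $1-\alpha\le e^{-cD}$ for some $c>0$. In particular, $\theta_D\le\alpha$ for large $D$. Moreover,

$$
\sum_{k\ne0}g_F(k)^2=t^2(1-\alpha)/\alpha .
$$

Lemma A.4 thus applies with $\epsilon=D^{-2}$ for large $D$. Since $1-\theta_D$ is bounded away from zero, it gives $\bar E\le E(0)+\delta$. Let $\delta\downarrow0$.

**Case 3: $R_1<R<R_2$.** Here the witness must be truncated in both space and frequency. Fix $R'\in(R_1,R)$. In dimension $L$, put

$$
\vartheta=e^{-R'L},\qquad M=\|B_0\|_2^2=\int A_L=e^{-LE_0(1)}.
$$

Under the density $B_0^2/M$, the law of large numbers gives $-L^{-1}\log B_0\to R_2$. Under the density $A_L/M$, it gives $L^{-1}\log(A_L/M)\to R_1$. Hence, as $L\to\infty$,

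$$
\int B_0^2\,\mathbf 1\{B_0>\vartheta/2\}=o(M),\qquad\int A_L\mathbf 1\{A_L>M/\vartheta\}=o(M).\tag{10}
$$

Let $V=\sum_kB_k^2$ and $\chi=\mathbf 1\{V\le\vartheta\}$. Both are periodic. The terms with $B_k\le\vartheta/2$ contribute at most $\vartheta/2$ to $V$. So wherever $\chi=0$, we have $V\le2\sum_kB_k^2\mathbf 1\{B_k>\vartheta/2\}$. Integrating over a cell and using (10) gives $\|(1-\chi)B_0\|_2^2=o(M)$.

For each $y\in[0,1)^L$, apply the Fourier multiplier $\mathbf 1\{A_L\le M/\vartheta\}$ to the sequence $k\mapsto\chi(y)B_0(y+k)$. Call the result $u(y+k)$. The function $u$ is real and vanishes where $\chi=0$. Parseval's identity, the integral formula for $A$ and (10) give

$$
\|u-B_0\|_2^2=o(M),\qquad N_2(u)^2\le\vartheta,\qquad N_3(u)^2\le M .
$$

Furthermore,

$$
\hat g_u(\omega)=\mathbf 1\{A_L(\omega)\le M/\vartheta\}\int_{[0,1)^L}\chi(y)\Big|\sum_kB_0(y+k)e^{-ik\cdot\omega}\Big|^2dy .
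$$

This lies between $0$ and $\min(A_L,M/\vartheta)$, so $N_4(u)^2\le M^2/\vartheta$.

Now clip $u$ to $v=[u]_\vartheta$. Clipping is a contraction, so (10) gives $\|v-B_0\|_2^2=o(M)$. Hence $g_v(0)\ge M/2$ for large $L$. Since $|u-v|\le u^2/\vartheta$, Minkowski's inequality gives

$$
N_4(u-v)\le\int|u-v|\sqrt V\le\sqrt\vartheta\int\frac{u^2}\vartheta\le\frac M{\sqrt\vartheta}.
$$

Consequently $F=v/\vartheta$ satisfies

$$
g_F(0)\ge\frac M{2\vartheta},\qquad N_1\le1,\qquad\vartheta N_2^2\le1,\qquad\vartheta N_3^2\le\frac M\vartheta,\qquad\vartheta N_4^2\le\frac{4M^2}{\vartheta^2}.
$$

It is therefore a $(\vartheta/16,\,M/(2\vartheta))$-witness. For large $L$ we have $e^{-RL}<\vartheta/16$, and Lemma A.5 gives $\bar E\le E_0(1)-R'+L^{-1}\log2$. Letting $L\to\infty$ and $R'\uparrow R$ yields $\bar E\le E_0(1)-R\le E(R)$.

**Case 4: $R_2\le R<h$.** In this range a volume argument of the usual sphere-packing type suffices. Write $\theta=\theta_D$ and put

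$$
a=\Pr\{B_0(Y)\ge4\theta\},\qquad W=\bigcup_{k\in S}\{B_k\ge4\theta\},\qquad f=\mathbf 1_W-a .
$$

Then $\langle f,B_k\rangle\ge0$ for all $k\in S$, and $\bar{\mathbb E}\mathbf 1_W\le\theta\,|\{B_0\ge4\theta\}|\le a/4$. Lemma A.2(b) gives

$$
\zeta\le e^{-a}\{1+(e-1)a/4\}\le e^{-a/2},
$$

so $\Phi_D(\theta)\ge a/2$.

There is an $r\in(0,1]$ such that $-\log B$ has mean $R$ under the density proportional to $B^{1+r}$. In particular, $R$ is interior to the range of $-\log B$. Cramér's theorem gives $a=\exp[-D\{E_0(r)-rR\}+o(D)]$. Hence $\bar E\le E_0(r)-rR\le E(R)$. ∎

To verify Remark 2, apply Case 4 at $R=R_2$, where $r=1$. Together with Section A.2, it shows that $r=1$ maximizes $E_0(r)-rR_2$. Thus $R_1=E_0'(1+)\le R_2$. Both branches of $E_0$ are concave, so $E_0$ is concave on $[0,\infty)$. The remaining assertions follow by comparing $R$ with the two one-sided derivatives at $r=1$.

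### A.4. Proof of Theorem 4.3

The upper bound follows from $G_T\le G_1$. For the lower bound we pass through the Hellinger distance.

The IWAE gap is a KL divergence on $T$ copies of the latent space (compare Domke and Sheldon, 2018). Specifically, it is the divergence of $q^{\otimes T}$ from the mixture obtained by replacing one uniformly chosen factor by $p$. The first marginal of that mixture is $\bar q=(1-1/T)q+p/T$. Data processing and $\sqrt{\bar q}\le\sqrt q+\sqrt p$ give

$$
G_T(q)\ge D_{KL}(q\|\bar q)\ge\int(\sqrt q-\sqrt{\bar q})^2\ge\frac1{4T^2}\int(\sqrt q-\sqrt p)^2\ge\frac{1-(\int\sqrt{qp})^2}{4T^2}.
$$

By (4) and Lemma A.1, the lower limit in the theorem is at least $(1-\zeta_{\varphi_2})/(4T^2)$. It remains to show that

$$
1-\zeta\le2(2+\log\Lambda)(1-\zeta_{\varphi_2}),\qquad\Lambda=4(\varrho+1)^D.\tag{11}
$$

Let $s=\sum_{k\in S\cap C_n}c_kB_k$ with $c_k\ge0$, and let $Q=[0,n+\varrho]^D$. Obtain $s'$ by deleting the terms with $c_k>\Lambda$, and let $W$ be the union of their supports. Then $\int_Ws\ge4|W|$, so

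$$
\int_W(\sqrt s-1)^2\ge\int_W(s/2-1)\ge|W| .
$$

We have $s'=s$ outside $W$, and $(\sqrt{s'}-1)^2\le1+(\sqrt s-1)^2$ on $W$. Hence $\int_Q(\sqrt{s'}-1)^2\le2\int_Q(\sqrt s-1)^2$.

Also $s'\le\Lambda$. We now use the elementary inequality behind the KL–Hellinger comparison of Birgé and Massart (1998):

$$
x\log x-x+1\le(2+\log\Lambda)(\sqrt x-1)^2,\qquad0\le x\le\Lambda .
$$

It yields

$$
|Q|-Z_{\varphi_1}(S\cap C_n)\le2(2+\log\Lambda)\{|Q|-Z_{\varphi_2}(S\cap C_n)\}.
$$

Taking expectations, dividing by $n^D$ and letting $n\to\infty$ proves (11). ∎

### A.5. Details for Remark 1 and Section 5

**The scale restriction.** Suppose that $\Sigma_H(\log H)^{1/D}/H\to\infty$. Take $m=\lfloor c(\log H)^{1/D}\rfloor$, with $c>0$ so small that $\theta^{m^D}\ge H^{-1/2}$. For large $H$, the grid contains at least $H/(2m)$ disjoint cubes of $m^D$ interior indices. The probability that none is fully retained is at most $e^{-\sqrt H/(2m)}$, which is summable.

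Center a fully retained cube at the origin and choose the cell width $\delta=\min\{m^{-1/2},\Sigma_H/(H+1)\}$. Then $m\delta\to\infty$ and $m\delta\le\sqrt m$. Apply Lemma A.1 to this patch with $\theta=1$, for which $\zeta=1$ by (2). The lower bound on $Z_\varphi$ in that proof uses only interior basis functions. The optimal KL error therefore tends to zero almost surely.

**Indices with an even sum.** Let $S$ be one of the two parity classes of $\mathbb Z^D$, chosen with equal probability so that $S$ is stationary. On a cube of even side the two classes are mirror images, so they have the same value of $Z_\varphi$. Thus (5) holds for even $m$ without a concentration argument, and Lemmas A.1 and A.2 remain valid.

The field $c=2\xi$ satisfies $c_k-1=\pm(-1)^{k_1+\dots+k_D}$. By (3) and Lemma A.2(a), the floor is at most $\bar{\mathbb E}(s\log s)\le\|c-1\|_A^2=A(\pi)^D$. The proof of the first lower bound in (2) uses only stationarity, and it gives $A(\pi)^D/8$. ∎
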